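# The Bandwidth Price of Central Accuracy in Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how the number $N$ of channel uses limits the accuracy of $(\epsilon,\delta)$-private over-the-air federated learning (OTA-FL) with $m$ devices and $d$ parameters. The global objective includes a public quadratic regularizer, is smooth, has a unique minimizer, and satisfies the Polyak-Łojasiewicz (PL) condition with condition number $\kappa$. The algorithm PROBE of Tao et al. needs $\tilde O(\kappa d)$ channel uses, but its error bound is $\kappa$ times the central rate. We prove that removing this factor takes far more band. Let $M=\min\{m\epsilon,d\}$, $\epsilon\le1$, $\delta\le m^{-2}$ and $\mathrm{polylog}\le\kappa\le M^2/d$. Consider any interactive protocol at polynomial SNR whose devices share no keys and make polynomially many black-box queries to their losses. For $N\le\kappa M^2/\mathrm{polylog}$, it loses a factor $\tilde\Omega(\kappa M^2/(M^2+N))$, even if it uses the channel to hide its iterates. Conversely, at high polynomial SNR, $\tilde O(\kappa md)$ channel uses give the central rate in squared distance, with privacy among the instances of this class. Privacy on all inputs is also attainable, with quasi-polynomial resources when $\epsilon$ is constant and $\delta$ is inverse polynomial. For $m=\Theta(d)$ and constant $\epsilon$, the bounds under privacy on the class match: central accuracy costs as much band as giving each device its own channel.

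**Index Terms**—Federated learning, over-the-air computing, differential privacy, lower bounds

## 1 Introduction

In OTA-FL, devices transmit simultaneously and the server receives the sum of their signals. The cost of a round does not grow with the number of devices, and the noise of each device helps to hide the others [2], [3]. Tao et al. [1] studied this setting with only $p<d$ waveforms per round. Their algorithm PROBE transmits a common random subset of $p$ noisy gradient coordinates. In their bounds, a narrow band increases the number $T$ of rounds but does not change the order of the final error. We show that the total band $N=pT$ does govern the best possible error.

### 1.1 Challenges and Prior Art

Suppose that local gradients are bounded by $L$ and the objective is $\beta$-smooth and $\mu$-PL. Put $\kappa=\beta/\mu$. We call

$$\mathcal E:=\frac{L^2d}{\mu^2m^2\epsilon^2}$$

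the *central rate*. For $d\le m^2\epsilon^2$, it is the order of the squared distance to the minimizer that even a trusted curator must incur [1, Theorem 5], [4]. Once the dependence on $\mu$ and $\beta$ is restored, the proof of [1, Theorem 4] gives PROBE excess risk $\tilde O(\kappa\mu\mathcal E)$ at high SNR, with $N=\tilde O(\kappa d)$. Its squared distance is therefore $\tilde O(\kappa\mathcal E)$. The bounds of Menart et al. [5] for centralized learning leave the same gap of $\kappa$.

Existing communication bounds do not explain this gap. For a single mean under secure aggregation, $\tilde O(\min\{m^2\epsilon^2,d\})$ bits per device give central accuracy [6], so privacy does not raise the communication. Lower bounds for compressed optimization restrict the algorithm [7]. Menart and Nikolov [8] bound the oracle complexity of nonsmooth convex optimization when each oracle response is private or short. Closest in spirit, Epasto et al. [9] show that privacy increases the memory needed in streaming.

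The main obstacle is that a protocol need not reveal its iterates. A device can jam the channel and later subtract its own jamming, which gives it a secret link through the server [10]. A lower bound has to account for such hidden communication. This leads to our question:

*How much band does an arbitrary private OTA-FL protocol need in order to improve on PROBE?*

### 1.2 Main Contributions

We consider protocols whose devices share no keys and access their losses as black boxes. Only the global objective is assumed to be smooth, as in [1]. Let $M=\min\{m\epsilon,d\}$, $\delta\le m^{-2}$ and $\mathrm{polylog}\le\kappa\le M^2/d$. For polynomial SNR and query budgets, and up to logarithmic factors, we obtain the following.

| Channel uses $N$ | Squared distance to the minimizer | Source |
|---|---|---|
| below $\kappa d$ | at least $L^2/\mu^2$, even without privacy | Theorem 2 |
| $\kappa d$ to $M^2$ | at least $\kappa\mathcal E$, attained by PROBE at high SNR | Theorem 1 |
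| $M^2$ to $\kappa M^2$ | at least $\kappa\mathcal E M^2/N$ | Theorem 1 |
| $\kappa md$ | at most $\mathcal E$, at high SNR and with privacy on the class | Theorem 3 |

The main result is Theorem 1. Its hard instance makes many devices learn each of about $\kappa$ vectors in $\mathbb R^{\tilde\Omega(d)}$. A vector can be announced publicly, which spends privacy. It can also be delivered secretly, which spends band once for every recipient. We prove that no coding scheme avoids both costs.

Several tools are borrowed. Gated chains come from Carmon et al. [11]. Recent oracle bounds also multiply a sequential depth by a per-stage cost [12], or build a long descent path recursively [13]. The sum of informations in Lemma 5 is the potential used in [8], and we bound it with a score attack [14]. Our protocol combines the jamming of [10] with output perturbation [15] and a stable-subset test [16].

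### 1.3 Organization

Section 2 gives the model. Section 3 describes the hard instance and the protocol, and Section 4 analyzes them. Section 5 lists what remains open. The results are asymptotic, and we report no experiments.

## 2 Preliminaries

### 2.1 Federated Learning at the Edge

Device $i\in[m]$ holds a differentiable loss $\mathcal L_i$ on $\mathbb R^d$. As in [1], the loss is *admissible* if $|\partial_l\mathcal L_i(w)|\le L/\sqrt d$ for all $l$ and $w$. The objective is

$$\mathcal L=r+\frac1m\sum_{i=1}^m\mathcal L_i,$$

where $r$ is a public positive semidefinite quadratic form. The class $\mathcal F_r$ consists of the admissible instances for which $\mathcal L$ is $\beta$-smooth, has a unique minimizer $w^*$, and satisfies $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\min\mathcal L)$.

Some regularizer is needed, because a nonconstant PL function on $\mathbb R^d$ cannot have a bounded gradient (see [5]). The instance in [1, Theorem 5] has this form. The analysis of PROBE is unchanged if the server adds the selected coordinates of $\nabla r$.

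The PL condition implies [17]

$$\mathcal L(w)-\mathcal L(w^*)\ge\tfrac\mu2\|w-w^*\|^2,\qquad \|\nabla\mathcal L(w)\|\ge\mu\|w-w^*\|. \tag{1}$$

In particular, $\|w^*\|\le L/\mu$.

### 2.2 Over-the-Air Computing and Communication Model

In round $t\le T$, the server receives $y_t=\sum_i h_i\mathbf x_{i,t}+\mathbf z_t\in\mathbb R^p$, where $\mathbf z_t\sim\mathcal N(0,\sigma_0^2I)$. The gains $h_i$ are known. The constraint $\mathbb E\|\mathbf x_{i,t}\|^2\le P_i$ holds whatever the local losses are.

The server's *view* $Y$ consists of its coins and $y_1,\dots,y_T$. The downlink is free, so we may assume that the server broadcasts its view after each round. The output $\hat w$ is a function of $Y$.

Devices have independent private coins and hear only the server. Each device may query the value and gradient of its own loss at up to $Q$ adaptively chosen points. Its memory, computation and encoding are otherwise unrestricted.

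Put $N=pT$, $\mathsf{snr}=\max_iP_ih_i^2/(p\sigma_0^2)$ and

$$\mathsf C:=\tfrac N2\log(1+m^2\,\mathsf{snr}).$$

Since $\mathbb E\|y_t\|^2\le p\sigma_0^2(1+m^2\mathsf{snr})$, the chain rule and the Gaussian maximum-entropy bound give

$$I(V;Y\mid W)\le\mathsf C \tag{2}$$

for any $V,W$ determined by a random instance and the devices' coins.

### 2.3 Differential Privacy and Threat Model

The server is honest but curious, and no device colludes with it. Throughout, $0<\epsilon\le1$ and $0<\delta\le m^{-2}$.

**Definition 1.** A protocol is *private on a class* if $\mathbb P(Y\in A)\le e^\epsilon\,\mathbb P(Y'\in A)+\delta$ for every event $A$, whenever $Y,Y'$ are the views on two instances of the class that differ at one device. It is *fully private* if this holds on the class of all admissible instances.

Full privacy is the device-level notion of [1]. Our lower bound assumes only privacy on $\mathcal F_r$, so it applies to both notions.

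### 2.4 Other Useful Notations

Let $\ell=c_0\log(mdQ)$, where $c_0$ is a sufficiently large absolute constant, and let $\Lambda=\ell^{23}$. We have not optimized this exponent. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. We write $\langle x,x'\rangle_n=\frac1n\sum_lx_lx'_l$, with norm $\|\cdot\|_n$, and $\odot$ for the entrywise product.

We use three standard facts.

- A $k\times n$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt n+x$, except with probability $e^{-x^2/2}$.
- Under the standard Gaussian measure, $\mathrm{Ent}(\phi)\le\frac12\mathbb E[\|\nabla\phi\|^2/\phi]$ for smooth positive $\phi$ [18].
- The Donsker–Varadhan inequality states that $\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi$.

## 3 Our Constructions

### 3.1 The Hard Instance

Assume $\Lambda\le\kappa\le d$, and set

$$J=\lfloor\log_2(\kappa/\ell^4)\rfloor,\qquad H=2^{J+1}-2,\qquad n=\lfloor d/(2J+1)\rfloor.$$

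Then $J=O(\ell/c_0)$, $n\ge2d/\ell$, $H\le n/\ell^3$ and $\kappa d/\ell^5\le Hn\le\kappa d/\ell^4$. The instance has two further parameters, a number $k\le m$ of active devices and a signal strength $\gamma$. They must satisfy

$$\gamma^2\le\ell^{-5},\qquad \gamma^2\min\{k,n\}\ge\ell^{16}. \tag{3}$$

**Step 1. A Smooth Counter:**

Fix smooth nondecreasing functions $\Gamma,\Psi,\Phi:\mathbb R\to[0,1]$ with these properties:

- $\Gamma$ is $0$ up to $0.2$ and $1$ from $0.3$ on;
- $\Psi$ is $0$ up to $0.3$ and $1$ from $0.4$ on;
- $\Phi(s)=\frac12+\frac s8$ on $[-3,3]$, and $\Phi'=0$ outside $[-4,4]$.

A *node* $v$ has a level $j$ and two real arguments $s_v,t_v$. Let $G,G'$ be functions of disjoint ordered sets of nodes, with values in $[0,D]$ and $[0,D']$. Define the *bracket*

$$[G,v,G']=(1-\Psi(t_v))(G+D')+\Psi(t_v)G'+2^j\bigl(1-q_v\Phi(s_v)\bigr),$$

$$q_v=1-(1-o)(1-\Gamma(t_v)).$$

Here $o=\Psi(t_{v'})$ for the last node $v'$ of $G$, and $o=1$ if $G$ has no nodes. The bracket takes values in $[0,D+D'+2^j]$, and its nodes are ordered from left to right. Informally, finishing $G$ starts a push on $v$, and finishing $v$ replaces $G$ by $G'$.

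Let $G_0=0$ and

$$G_j=\bigl[G_{j-1}^{(1)},\,a,\,[G_{j-1}^{(2)},\,a',\,0]\bigr],\qquad F=[G_J,\star,0].$$

The two copies of $G_{j-1}$ use fresh nodes. The nodes $a,a'$ have level $j$, and $\star$ has level $J+1$. The range bound for $G_j$ is $j2^{j+1}$. We number the nodes $1,\dots,H$ and $\star=H+1$.

For each level $j\le J$, all nodes of type $a$ share one *block* and all nodes of type $a'$ share another. The node $\star$ has its own block.

**Step 2. Embedding:**

Give each of the $2J+1$ blocks $n$ coordinates of $w$. Leftover coordinates form an extra block of level $J+1$ without nodes.

Let $\rho=\ell/\gamma$. Fix a smooth odd $\psi$ with $\psi(x)=x$ on $[-\rho,\rho]$, $0\le\psi'\le1$, $|\psi|\le2\rho$ and $|\psi''|=O(1/\rho)$. For a block $b$ of level $j$, and a node $v$ in it, put

$$x_b=2^{-j}\sqrt n\,w_b,\qquad u_b=\psi(x_b),\qquad \tau_v(w;\zeta)=2\langle u_b,\zeta\rangle_n-\|u_b\|_n^2,$$

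where $\psi$ acts entrywise. Let $r_0(w)=\frac18\sum_b2^{-j}\|w_b\|^2$.

**Step 3. Distributing the Secrets:**

Draw independently $\theta_1,\dots,\theta_H\sim\mathcal N(0,I_n)$ and a uniform $\theta_\star\in\{\pm1\}^n$. Call this collection $\Theta$. For $i\le k$ and $v\le H$, let

$$z_{i,v}=\gamma\theta_v+\xi_{i,v},\qquad z'_{i,v}=\gamma\theta_v+\xi'_{i,v},$$

with independent standard Gaussian noise vectors. The function $f_i(w)$ is $F$ evaluated at

$$s_v=\tau_v(w;z_{i,v}/\gamma),\qquad t_v=\tau_v(w;z'_{i,v}/\gamma),\qquad s_\star=t_\star=\tau_\star(w;\theta_\star).$$

Let $f=r_0+\frac1k\sum_{i\le k}f_i$.

**Step 4. Re-Scaling:**

Choose $A,R>0$ with $A/R^2=\mu2^J\ell^3$ and $A/R=\gamma Lk/(m\ell^3)$. Set $r(w)=Ar_0(w/R)$. Set $\mathcal L_i(w)=\frac mkAf_i(w/R)$ for $i\le k$, and $\mathcal L_i=0$ otherwise. Then $\mathcal L(w)=Af(w/R)$, and $r$ does not depend on $\gamma$, $k$ or the random draws. Since the scaling is public, we analyze $f$.

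### 3.2 A Wide-Band Protocol

A *secret link* delivers an integer, or a sum of integers, to one device. The senders invert their gains and transmit their integers times a fixed step size. At the same time, the receiver transmits a private Gaussian pad. It then subtracts the pad from the server's broadcast and rounds.

**Algorithm 1: Hidden descent for a set $S\subseteq[m]$.** Start from $w=0$ and repeat $\lceil2\kappa\log m\rceil$ times:

1. Device 1 sends $w$ to each other device over a separate secret link.
2. Each $i\in S$ clips the entries of $\nabla\mathcal L_i(w)$ to $\pm L/\sqrt d$ and rounds them to multiples of $L/(m\sqrt d)$. Their sum $g$ reaches device 1 over a secret link.
3. Device 1 sets $w\leftarrow w-\frac1\beta(\nabla r(w)+g/m)$. It rounds the entries to multiples of $L/(\beta m\sqrt d)$ and clips them to $\pm4L/\mu$.

Denote the final point, which device 1 holds, by $w_S$. Theorem 3 specifies how it is released.

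## 4 Main Results

### 4.1 Validity of the Hard Instance

*Closing* a node $v$ means replacing $t_v$ by the constant $0$.

**Lemma 1.** The function $F$ has the following properties.

1. $0\le F\le(J+1)2^{J+1}$, and $F$ is nonincreasing in every argument.
2. Closing $v$ does not change $F$ on $\{t_v<0.2\}$. If $v-1$ and $v$ are both closed, then $F$ does not depend on $s_v$.
3. At every point, the sum of $|\partial_\alpha F|$ over the arguments $\alpha$ of level $j$ is $O(J2^j)$. The sum of $|\partial_\alpha\partial_{\alpha'}F|$ over levels $j,j'$ is $O(J2^{\min\{j,j'\}})$.
4. At every point with $t_\star<0.5$, there is a node $v$, of some level $j$, with $t_v<0.5$ and $-(\partial_{s_v}+\partial_{t_v})F\ge2^j\Phi'(s_v)$. Near that point, $F$ depends on no other node in the block of $v$.

*Proof of Lemma 1.* Part 1 follows by induction, since $G'\le G+D'$ in every bracket.

For part 2, $t_v$ enters only through $\Gamma$ and $\Psi$. If the left operand of $v$ has nodes, its last node is $v-1$, and closing both gives $q_v=0$. Otherwise $v$ lies in the right operand of $v-1$, whose coefficient is $\Psi(0)=0$.

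For part 3, a bracket of level $l$ takes a convex combination of its operands, which cannot increase either sum. It adds three kinds of terms:

- derivatives in its own arguments, of size $O(J2^l)$;
- mixed derivatives of $t_v$ with an operand, bounded by a constant times the operand's first-order sums;
- derivatives involving $o$, of size $O(2^l)$, in an argument of level $l-1$.

So the first-order sum for level $j$ grows only in brackets of levels $j$ and $j+1$, by $O(J2^j)$ each time. The sum for levels $j'\le j$ grows only in the same brackets, by $O(J2^{j'})$ each time. Any nested sequence of brackets contains at most four of them.

For part 4, descend from $F$. We maintain a bracket $[G,v,G']$ whose last node has $t<0.5$ and which enters $F$ locally with coefficient one.

- If $t_v\ge0.5$, then $v$ is not last. Locally the bracket is $G'+2^j(1-\Phi(s_v))$, and we move to $G'$.
- If $t_v<0.5$ and $q_v=1$, we stop.
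- Otherwise $t_v<0.3$, and the last node of $G$ has $t<0.4$. Locally the bracket is $G+D'+2^j(1-q_v\Phi(s_v))$, and we move to $G$.

At the stopping node, $-\partial_{s_v}F=2^j\Phi'(s_v)$ and $-\partial_{t_v}F\ge0$.

A discarded left operand has no local effect on $F$. A discarded right operand acts only through its last node, which has the level of the discarding bracket. Every other node in the block of $v$ was discarded at a level above $j$, so none of them affects $F$ locally. □

**Lemma 2.** With probability at least $1-m^{-2}$, the re-scaled instance lies in $\mathcal F_r$, and the minimizer of $f$ has $x_\star=\theta_\star/2$ and all other blocks zero.

*Proof of Lemma 2.* For $h\in\mathbb R^n$, let $e_i(h)$ be the maximum of $|\langle h,\xi\rangle_n|/(\gamma\|h\|_n)$ over the $2H$ noise vectors $\xi$ of device $i$, with $e_i(0)=0$. With probability at least $1-m^{-2}$:

- $\|\theta_v\|_n\in[0.9,1.1]$ for all $v$;
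- all entries of the $\theta_v$, $z_{i,v}$ and $z'_{i,v}$ have magnitude at most $\ell$;
- $\frac1k\sum_ie_i(h)^2\le\ell^{-14}$ for all $h$.

For the last item, apply the Gaussian matrix bound to each of the $(2H)^k$ ways of selecting one noise vector per device. All these matrices have squared norm $O(n+k\ell)$. The average is then $O(\gamma^{-2}(1/k+\ell/n))$, and (3) applies. We work on this event.

*Admissibility.* Each partial derivative of a level-$j$ argument is $O(2^{-j}\rho/\sqrt n)$. Lemma 1(3) gives $|\partial_lf_i|=O(J\rho/\sqrt n)\le\ell^3/(\gamma\sqrt d)$.

*Smoothness.* Fix a unit direction $h\in\mathbb R^d$, and put $h'_b=\sqrt n\,\psi'(x_b)\odot h_b$, so that $\|h_b'\|_n\le\|h_b\|$. An argument $\alpha=\tau_v(w;\zeta)$ of $f_i$ has directional derivatives

$$\dot\alpha=2^{1-j}\langle h'_b,\zeta-u_b\rangle_n,\qquad |\ddot\alpha|=O(4^{-j})\|h_b\|^2.$$

The second bound uses $\|\zeta\|_\infty\le\rho$ and $|\psi''|=O(1/\rho)$.

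Derivatives of $F$ that involve $\alpha$ vanish unless $\alpha\ge-4$, and this forces $\|u_b\|_n\le5+2e_i(u_b)$. Hence every argument that contributes satisfies

$$|\dot\alpha|=2^{-j}\|h_b\|\cdot O\bigl(1+e_i(u_b)+e_i(h'_b)\bigr).$$

The last factor has mean square $O(1)$ over the devices. Combine Lemma 1(3), Cauchy–Schwarz and $\sum_{j,j'}2^{-\max\{j,j'\}}=O(1)$ to get

$$\|\nabla^2f\|=O(J)\le\ell,\qquad\|\nabla(f-r_0)\|=O(J^{3/2}). \tag{4}$$

*The noiseless gradient.* Let $f^\circ$ be $r_0$ plus $F$ evaluated at $s_v=t_v=\tau_v:=\tau_v(w;\theta_v)$. Suppose $\tau_\star<0.5$, and take the node $v$ of Lemma 1(4), in block $b$. Then $\|\nabla_{w_b}f^\circ\|=\frac14\|g\|_n$, where

$$g=x_b-\lambda\,\psi'(x_b)\odot(\theta_v-u_b),\qquad\lambda\ge8\Phi'(\tau_v)\ge0.$$

Put $c=\lambda/(1+\lambda)$. An entry with $|x|\le\rho$ has $g=(1+\lambda)(x-c\theta)$. An entry with $|x|>\rho$ has $|g|\ge|x|$, since its two terms have the same sign. Therefore

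$$\|g\|_n\ge\tfrac12\|x_b-c\theta_v\|_n\ge\tfrac12\|u_b-c\theta_v\|_n. \tag{5}$$

Suppose $\|g\|_n\le0.02$. Then

$$\tau_v=\|\theta_v\|_n^2-\|u_b-\theta_v\|_n^2\ge\|\theta_v\|_n^2-\bigl((1-c)\|\theta_v\|_n+0.04\bigr)^2.$$

This puts $\tau_v$ in $[-3,3]$, so $\lambda\ge1$ and $c\ge\frac12$. The same inequality now gives $\tau_v>0.5$, a contradiction. Hence $\|\nabla_{w_b}f^\circ\|\ge0.005$.

*The PL condition when $\tau_\star<0.5$.* Note that $\|\nabla r_0\|^2=\frac1{16}\sum_b\|x_b\|_n^2$. If $\|\nabla r_0\|>\ell^2$, then (4) gives $\|\nabla f\|\ge1$.

Otherwise every block has $\|u_{b'}\|_n\le4\ell^2$. The arguments of $f_i$ in block $b'$ then differ from the noiseless ones by at most $8\ell^2e_i(u_{b'})$. In a unit direction $h$ within block $b$, their derivatives differ by at most $2^{1-j}e_i(h'_b)$, and the noiseless derivatives are $O(2^{-j}\ell^2)$. Apply Lemma 1(3) and the mean value theorem, and average over $i$:

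$$\|\nabla_{w_b}(f-f^\circ)\|=O(J^2\ell^4\cdot\ell^{-7})\le0.001.$$

In both cases $\|\nabla f\|\ge0.004$. By (4), it follows that $\|\nabla r_0\|=O(J^{3/2})\|\nabla f\|$. Since $f\ge0$,

$$f-\min f\le2^{J+2}\|\nabla r_0\|^2+(J+1)2^{J+1}=O(J^32^J)\|\nabla f\|^2.$$

*The PL condition when $\tau_\star\ge0.5$.* Here $f$ agrees locally with $\tilde f=r_0+2^{J+1}(\frac12-\frac{\tau_\star}8)$. The claimed minimizer $x^*$ has $\tau_\star=\frac34$, so it lies in this region, and it is stationary. Inequality (5) with $\lambda=1$ gives $\|\nabla f\|^2\ge\frac1{64}\sum_b\|x_b-x_b^*\|_n^2$. The bound on $\ddot\alpha$, applied to $\tilde f$, gives $f-f(x^*)=O(2^J)\sum_b\|x_b-x_b^*\|_n^2$.

Thus $x^*$ is the only stationary point of the coercive function $f$, and it is the unique minimizer. The PL constant is at least $2^{-J}\ell^{-3}$. Step 4 turns these bounds into admissibility, $\mu$-PL and $\beta$-smoothness. □

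### 4.2 Public and Secret Information

A point *touches* a node $v$ in block $b$ if $u_b\ne0$ and $\langle u_b,\theta_v\rangle_n\ge0.2\|u_b\|_n$. A query of an active device *opens* $v$ if that device's argument $t_v$ is at least $0.2$ there.

A point that does not touch $\star$ has $\|u_\star-\theta_\star/2\|_n^2\ge0.24$, so it is at distance at least $2^{J-1}$ from the minimizer of $f$. After re-scaling, on the event of Lemma 2,

$$\hat w\text{ does not touch }\star\quad\Longrightarrow\quad\|\hat w-w^*\|^2\ge\frac{\gamma^2L^2k^2}{4\mu^2m^2\ell^{12}}. \tag{6}$$

Let $c_1=1/400$ and $K=\lfloor10^{-3}\gamma^{-2}\rfloor$.

**Lemma 3** (Guessing)**.** Let $S\subseteq[H]$. An algorithm receives at most $K$ independent samples of $\mathcal N(\gamma\theta_v,I_n)$ for each $v\in S$. It also receives side information independent of these samples and of $\Theta_S$. It lists at most $e^\ell$ points. The probability that every node of $S$ is touched by some listed point is at most $e^{-c_1n|S|}$. The same holds for $S=\{\star\}$ with no samples.

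*Proof of Lemma 3.* Write $\theta_v=\bar\theta_v+\zeta_v$, where $\bar\theta_v$ is the posterior mean. The $\bar\theta_v$ are independent centered Gaussians with entry variance at most $10^{-3}$. The $\zeta_v$ are independent of each other and of the input, with entry variance at most $1$.

Touching $v$ requires $\|\bar\theta_v\|_n>0.1$, or $\langle u_b,\zeta_v\rangle_n\ge0.1\|u_b\|_n$ at some listed point. Given the input, the probability in question is therefore at most

$$\prod_{v\in S}\bigl(\mathbf 1\{\|\bar\theta_v\|_n>0.1\}+e^{\ell-n/200}\bigr).$$

The indicators are independent, and each has mean at most $e^{-n}$. Taking expectations proves the claim. For $\star$, use Hoeffding's inequality. □

**Lemma 4** (Every node needs many devices)**.** With probability at least $0.99$, both statements below hold.

1. The first query with which a device opens a node touches that node.
2. If $\hat w$ touches $\star$, then each $v<H$ is opened by at least $K$ devices before any later node is opened.

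*Proof of Lemma 4.* Order all queries in time. Since $0.2+\|u_b\|_n^2\ge0.88\|u_b\|_n$, a query that opens $v$ without touching it has $v\ne\star$ and

$$\langle u_b,\xi'_{i,v}\rangle_n>0.2\gamma\|u_b\|_n. \tag{7}$$

For a point independent of $\xi'_{i,v}$, this has probability at most $e^{-\gamma^2n/50}$.

Close $v$ in the loss of device $i$. The execution becomes independent of $\xi'_{i,v}$. By Lemma 1(2), it is unchanged up to that device's first opening query. A union bound and (3) prove the first statement, with negligible failure probability.

Now fix $v<H$. Close all nodes after $v$ at every device, and stop the execution when a $K$-th device opens $v$. By Lemma 1(2), the only data of later nodes that this execution uses are the vectors $z_{i,v+1}$ of the devices that have opened $v$. We can hand these out from a pool of $K$ samples without changing the law of the execution.

By Lemma 3 and (7), except with probability $e^{-\ell^2}$, no query or output touches a later node, and no query meets the opening condition of a later node. On this event the true execution agrees with the modified one until it stops. If it never stops, $\hat w$ does not touch $\star$. A union bound over $v$ completes the proof. □

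Write $p(\cdot\mid\cdot)$ for conditional densities of $Y$, relative to the law of the server's coins times Lebesgue measure. The channel noise makes them positive and bounded. For $S\subseteq[H]$, define

$$\iota_S=\log\frac{p(Y\mid\Theta)}{p(Y\mid\Theta_{-S})},\qquad\iota_v=\iota_{\{v\}}.$$

Thus $\mathbb E\iota_v=I(\theta_v;Y\mid\Theta_{-v})$ measures what the server learns about $\theta_v$.

**Lemma 5** (Privacy limits public information)**.** If the protocol is private on $\mathcal F_r$, then

$$\sum_{v\le H}\mathbb E\iota_v=O\bigl(\gamma^2(k^2\epsilon^2+Hn)\bigr).$$

*Proof of Lemma 5.* Let $\xi_i\in\mathbb R^{D}$, with $D=2Hn$, collect the noise of device $i$. Put $g_i(Y,\Theta)=\mathbb E[\xi_i\mid Y,\Theta]$ and $\sigma_i^2=\mathbb E\|g_i\|^2$.

The losses depend on $\theta_v$ only through the $z_{i,v}$ and $z'_{i,v}$. Hence

$$\nabla_{\theta_v}\log p(Y\mid\Theta)=\gamma\sum_{i\le k}\mathbb E[\xi_{i,v}+\xi'_{i,v}\mid Y,\Theta].$$

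Apply the log-Sobolev inequality to $\theta_v\mapsto p(y\mid\Theta)$, integrate, and sum over $v$. With Cauchy–Schwarz, this gives $\sum_v\mathbb E\iota_v\le\gamma^2k\sum_i\sigma_i^2$.

To bound $\sigma_i$, let $Y'$ be the view after resampling $\xi_i$. Put $X=\langle g_i(Y,\Theta),\xi_i\rangle$ and $X'=\langle g_i(Y',\Theta),\xi_i\rangle$. Then $\mathbb EX=\sigma_i^2$, $\mathbb EX'=0$ and $\mathbb E|X'|\le\sigma_i$.

By Lemma 2, both instances lie in $\mathcal F_r$ except with probability $2m^{-2}$. So the laws of $X$ and $X'$ satisfy the privacy inequality in both directions, with $\delta'=3m^{-2}$. Integrating their tails up to $4D$ gives

$$\mathbb EX\le\mathbb EX'+2\epsilon\,\mathbb E|X'|+8D\delta'+\mathbb E(|X|-4D)_++\mathbb E(|X'|-4D)_+.$$

We have $|X|\le\frac12(\|g_i\|^2+\|\xi_i\|^2)$, and likewise for $X'$. By Jensen's inequality, each of the last two terms is at most $\mathbb E(\|\xi_i\|^2-4D)_+\le m^{-2}$. Thus $\sigma_i^2\le2\epsilon\sigma_i+O(D/m^2)$, and so $\sigma_i^2=O(\epsilon^2+Hn/m^2)$. □

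For $i\le k$, let $\nu_i$ be the largest size of a set $S\subseteq[H]$ such that the queries of device $i$ touch every node of $S$ and $\iota_S\le c_1n|S|/2$. This counts secrets that the device has located but the server knows little about.

**Lemma 6** (Band limits secret information)**.** For every protocol,

$$\sum_{i\le k}\mathbb E\nu_i\le\frac{4(\mathsf C+1)}{c_1n}.$$

*Proof of Lemma 6.* Let $U_i$ consist of the coins and the vectors $z_{i,v},z'_{i,v}$ of device $i$. Its queries are a function of $(Y,U_i,\theta_\star)$. Let $P'$ be the law under which $Y$ and $U_i$ have their true conditional marginals but are independent given $\Theta$.

Fix $S$. On the event $\iota_S\le c_1n|S|/2$, we can replace $p(Y\mid\Theta)$ by $p(Y\mid\Theta_{-S})$ at the cost of a factor $e^{c_1n|S|/2}$. After this replacement, the device has two samples of each secret in $S$ and independent side information. By Lemma 3, $S$ qualifies in the definition of $\nu_i$ with $P'$-probability at most $e^{-c_1n|S|/2}$. Therefore

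$$\mathbb E_{P'}e^{c_1n\nu_i/4}\le1+\sum_{s\ge1}H^se^{-c_1ns/4}\le1+1/m.$$

The Donsker–Varadhan inequality yields $\frac{c_1n}4\mathbb E\nu_i\le I(U_i;Y\mid\Theta)+1/m$. The $U_i$ are independent given $\Theta$, so (2) gives

$$\sum_iI(U_i;Y\mid\Theta)\le I(U_1,\dots,U_k;Y\mid\Theta)\le\mathsf C.\qquad\square$$

### 4.3 Utility Lower Bounds

**Theorem 1** (Band–privacy–utility trade-off)**.** Let $M=\min\{m\epsilon,d\}$. Suppose that $\Lambda\le\kappa\le M^2/d$ and $\mathsf C\le\kappa M^2/\Lambda$. There is a regularizer $r$ with the following property. For every protocol of Section 2.2 that is private on $\mathcal F_r$, there is an instance in $\mathcal F_r$ on which, with probability at least $0.9$,

$$\|\hat w-w^*\|^2\ \ge\ \frac{\kappa}{\Lambda}\cdot\frac{M^2}{M^2+\mathsf C}\cdot\mathcal E.$$

By (1), the excess risk is then at least $\mu/2$ times this bound.

*Proof of Theorem 1.* Choose

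$$k=\min\{m,\lceil d/\epsilon\rceil\},\qquad\gamma^2=\frac{Hn}{\ell(M^2+\mathsf C)}.$$

Then $M\le k\epsilon\le2M$, $\kappa\le d$ and $\gamma^2\le\ell^{-5}$. Moreover, $M^2+\mathsf C\le2\kappa M^2/\Lambda$ and $\min\{k,n\}\ge2M/\ell$. So $\gamma^2\min\{k,n\}\ge\Lambda/\ell^7$, and (3) holds.

*Most nodes are hidden from the server.* Call $v\le H$ *hidden* if $\iota_v\le c_1n/4$. Lemma 5 gives $\sum_v\mathbb E\iota_v=O(Hn/\ell)$. The negative part of $\iota_v$ has mean at most $1$, since $\mathbb P(\iota_v<-x)\le e^{-x}$. By Markov's inequality, with probability at least $0.99$ all but $H/4$ nodes are hidden.

*Hidden nodes are jointly hidden.* For $v\notin S$,

$$\mathbb E\,e^{\iota_{S\cup\{v\}}-\iota_S-\iota_v}=\mathbb E_\Theta\int\frac{p(y\mid\Theta_{-S})\,p(y\mid\Theta_{-v})}{p(y\mid\Theta_{-(S\cup\{v\})})}\,dy=1.$$

Indeed, given $\Theta_{-(S\cup\{v\})}$, the two factors in the numerator are independent, and each averages to the denominator.

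There are at most $H2^H$ pairs $(S,v)$, and $H\le n/\ell^3$. So with probability at least $0.99$, all these exponents are at most $c_1n/4$. By induction on $|S|$, every set $S$ of hidden nodes then has $\iota_S\le c_1n|S|/2$.

*Counting.* Suppose that these two events and the event of Lemma 4 occur, and that $\hat w$ touches $\star$. At least $H/2$ hidden nodes are each touched by at least $K$ devices. Hence $\sum_i\nu_i\ge KH/2$. By Lemma 6 and Markov's inequality, this has probability at most

$$\frac{8(\mathsf C+1)}{c_1nKH}=O\!\left(\frac{\gamma^2(\mathsf C+1)}{Hn}\right)=O(1/\ell)\le0.01.$$

So with probability at least $0.95$, the instance lies in $\mathcal F_r$ and the bound in (6) holds. Some instance of $\mathcal F_r$ therefore has this error with probability at least $0.9$. To finish, substitute $k^2\ge M^2/\epsilon^2$ and $\gamma^2\ge\kappa d/(\ell^6(M^2+\mathsf C))$ into (6). □

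The same instance shows that PROBE's $\tilde O(\kappa d/p)$ rounds are needed at polynomial SNR.

**Theorem 2** (Minimum band)**.** Suppose that $\Lambda\le\kappa\le d$, $m\ge\Lambda$ and $\mathsf C\le\kappa d/\Lambda$. There is a regularizer $r$ such that every protocol of Section 2.2, private or not, has $\|\hat w-w^*\|^2\ge L^2/(\mu^2\Lambda)$ with probability at least $0.9$ on some instance of $\mathcal F_r$.

*Proof of Theorem 2.* Take $k=m$ and $\gamma^2=\ell^{-5}$, which satisfy (3). Let $\pi$ be the probability that the event of Lemma 4 occurs and $\hat w$ touches $\star$. Let $V_v$ consist of $\theta_v$ and all its samples, and let $W_v$ consist of $V_1,\dots,V_{v-1}$ and the devices' coins.

Fix $v<H$. Replay each device $i$ against $Y$, with all nodes from $v$ onward closed. By Lemma 1(2), its list of queries is a function of $(Y,W_v,z_{i,v})$. With probability at least $\pi$, one of these lists contains the first query that opens $v$, and so touches $v$.

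If $Y$ were independent of $V_v$ given $W_v$, Lemma 3 would bound the probability of such a touch by $me^{-c_1n}$. Hence $I(V_v;Y\mid W_v)\ge\pi(c_1n-\log m)-\log2$. By the chain rule and (2), these informations sum to at most $\mathsf C$. Thus $\pi=O((\mathsf C+H)/(Hn))\le0.01$, and Lemma 2 and (6) complete the proof. □

### 4.4 Utility Upper Bounds

**Theorem 3** (Central accuracy with a wide band)**.** Let $p\le d$ and let $r$ be arbitrary. Suppose that every device has $P_ih_i^2/(p\sigma_0^2)\ge(N/\delta)^{c_2}$, where $c_2$ is a suitable absolute constant. On every instance of $\mathcal F_r$, the error bounds below hold with probability at least $0.9$.

1. Some protocol that is private on $\mathcal F_r$ has $N=O(\kappa md\log m)$, $Q=O(\kappa\log m)$ and $\|\hat w-w^*\|^2=O(\mathcal E\log\frac1\delta)$.
2. Let $k_0=\lceil8\epsilon^{-1}\log(8/\delta)\rceil$. Some fully private protocol has $\|\hat w-w^*\|^2=O(\mathcal Ek_0^2\log\frac1\delta)$, with $N$ and $Q$ larger than in part 1 by a factor of at most $(m+1)^{2k_0}$.

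*Proof of Theorem 3.* We may assume that $m$ exceeds a large constant, since otherwise the output $0$ suffices.

*Secret links.* All integers sent have magnitude at most $B=O(m^2\kappa\sqrt d)$. Take the step size $s=O(\sigma_0\sqrt{\log(N/\delta)})$ so that all roundings are correct except with probability $\delta/16$.

Compare the execution with one in which delivery is always correct. There the pads do not affect any message. Given the messages, each padded channel output is an independent Gaussian with mean at most $Bs$ in magnitude. With pads of standard deviation $16Bs\sqrt N/\delta$, these outputs are jointly within total variation $\delta/16$ of data-independent noise. The SNR assumption covers this power.

At the end, device 1 releases one clipped and rounded vector without a pad. The view is thus within total variation $\delta/8$ of a post-processing of that vector. Since $(1+e^\epsilon)\delta/8\le\delta/2$, it suffices to make the release $(\epsilon,\delta/2)$-private.

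*Descent.* On $\mathcal F_r$, Algorithm 1 is gradient descent with gradient error at most $\eta=(m-|S|+1)L/m$, rounding included. Smoothness and PL give

$$\mathcal L(w_{t+1})-\mathcal L(w^*)\le(1-1/\kappa)\bigl(\mathcal L(w_t)-\mathcal L(w^*)\bigr)+\eta^2/(2\beta).$$

The initial gap is at most $L^2/(2\mu)$. By (1), clipping never acts, and

$$\|w_S-w^*\|\le(m-|S|+2)\frac L{\mu m}. \tag{8}$$

Each iteration takes $O(md)$ channel uses.

*Part 1.* For adjacent instances in $\mathcal F_r$, (1) bounds the distance between the minimizers by $2L/(\mu m)$. So $w_{[m]}$ has sensitivity at most $6L/(\mu m)$. Device 1 releases it with the Gaussian mechanism.

*Part 2.* Compute $w_S$ for every $S$ with $|S|\ge m-2k_0$. The point $w_S$ depends only on the losses in $S$. Let $R_0=4(k_0+1)L/(\mu m)$. Call a set *stable* if the computed points of its subsets have diameter at most $R_0$. Let $S$ be a largest stable set, and put $\Delta=m-|S|$.

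Device 1 tests whether $\Delta+\mathrm{Lap}(2/\epsilon)\le k_0/2$ and $w_S$ has been computed. If so, it releases $w_S$ with the $(\epsilon/2,\delta/4)$ Gaussian mechanism for sensitivity $2R_0$. Otherwise it releases $0$.

Consider two admissible instances that differ at device $i$. Deleting $i$ from a stable set of one instance gives a stable set of the other, so $|\Delta-\Delta'|\le1$. There are two cases.

- Both values are below $k_0$. Then $(S\cap S')\setminus\{i\}$ has size at least $m-2k_0$, and its point is the same in both instances. The two selected points are within $2R_0$ of each other, and composition gives $(\epsilon,\delta/4)$-privacy.
- One value is at least $k_0$. Then both are at least $k_0-1$, and each test passes with probability at most $\delta/4$.

On $\mathcal F_r$, (8) gives $\Delta=0$. The test then passes with probability at least $1-\delta$, and the error bound follows. □

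**Corollary 1.** Let $\epsilon$ be constant, $\delta=m^{-2}$, $m=\Theta(d)$ and $\kappa=d^a$ for a constant $0<a<1$. Let the SNR and $Q$ be sufficiently large polynomials in $d$. Under privacy on $\mathcal F_r$, and for the worst-case $r$, the number of channel uses needed for squared distance $\tilde O(\mathcal E)$ is $\tilde\Theta(\kappa md)$.

*Proof of Corollary 1.* Here $M=\Theta(d)$, $\Lambda$ is polylogarithmic and $\mathsf C=\tilde\Theta(N)$. Theorem 1 forces $\mathsf C=\tilde\Omega(\kappa M^2)$, and Theorem 3(1) matches this. □

**Remark 1** (What privacy costs)**.** Without privacy, over-the-air gradient descent reaches error $\mathcal E$ with $\tilde O(\kappa d)$ channel uses. With privacy, the same band gives $\tilde O(\kappa\mathcal E)$. In the setting of Corollary 1, asking for both privacy and error $\tilde O(\mathcal E)$ multiplies the required band by $\tilde\Theta(m)$. This is the cost of orthogonal access, which over-the-air computing is meant to avoid.

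**Remark 2** (Full privacy)**.** For constant $\epsilon$ and inverse-polynomial $\delta$, the query budget in Theorem 3(2) is quasi-polynomial. Then $\Lambda$ is still polylogarithmic, and Theorem 1 applies with the same budget. So under full privacy too, a wider band alone improves the squared distance by a factor $\tilde\Omega(\kappa)$.

**Remark 3** (Scope)**.** The lower bounds use black-box access and allow local losses that are much less smooth than their average. Theorem 1 also uses information-theoretic privacy and the absence of pre-shared keys. In Theorem 3, the devices see the iterates and device 1 sees the aggregated gradients. Only the server is treated as an adversary, as in [1].

## 5 Conclusions

Under the PL condition, and in the model and parameter range above, PROBE is optimal up to logarithmic factors in both its band and its error. Its error remains optimal until the band reaches about $\min\{m\epsilon,d\}^2$ channel uses. A sufficiently wide band removes the condition number from the squared distance, because it lets the devices hide the optimization path from the server.

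Three questions remain open. The thresholds $\kappa M^2$ and $\kappa md$ do not match when $m\epsilon$ is far from $d$ or $\epsilon$ is small. Our lower bound covers excess risk, but our protocols improve only the distance to the minimizer. Finally, we do not know whether full privacy permits central accuracy with polynomial band and polynomially many queries.
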